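\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ybf}{\mathbf{y}}
\allowdisplaybreaks

\title{\bf Heterogeneous Facility Location under a Budget:\\ Truthfulness in Expectation at a Doubly Logarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heterogeneous facility location when $m$ facilities have arbitrary public costs and those that are built must fit within a budget. Every agent has a private position in $[0,1]$ and a private nonempty set of approved facilities, of any size and cost. Her utility is the sum, over the approved facilities that are built, of one minus the distance. We design a polynomial-time randomized mechanism without money that is strategyproof in expectation, never exceeds the budget, and approximates the optimal social welfare within $O(\log\log m)$. If the facilities also have public values that differ by a factor of at most $R$, the ratio is $O(\log\log m+\log\log\log R)$. The same bounds hold for approval-based participatory budgeting, which is the problem without locations. The mechanism uses the overlaps between the sets of supporters of the facilities, and information beyond approval counts is necessary: among strategyproof mechanisms that see only the counts, the best ratio is $\Theta(\log m)$ with unit values and $\Theta(m)$ with arbitrary values. Deterministic strategyproof mechanisms have ratio $\Omega(\sqrt m)$. We leave open whether a constant ratio is possible.
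\end{abstract}

\section{Introduction}\label{sec:intro}

Facility location has been the main testing ground for \emph{approximate mechanism design without money} since \citet{PT13} proposed that agenda. In the \emph{heterogeneous} version of the problem, the facilities offer different services and each agent cares about only some of them. \citet{DFV23} added the constraint that resources are limited, so that a mechanism must decide what to build as well as where. When $k$ out of $m$ facilities can be built and utilities are additive, they showed that placing the $k$ most approved facilities at the midpoint is strategyproof and $2$-approximate. They closed their paper with the question of what can be done when the facilities have different costs and must share a budget. This is the form that the problem takes in \emph{participatory budgeting}.

Unequal costs create a new incentive. Suppose that a town can afford either a swimming pool or ten playgrounds. A resident who would use all eleven facilities prefers the playgrounds, so she has a reason to hide her approval of the pool. One way out is to pick a cost scale at random and to ignore the facilities of all other scales, which loses a factor of $\Theta(\log m)$. We show that this loss is unavoidable for every mechanism that decides from the numbers of approvals. We then show that it can be reduced exponentially by also looking at which agents the facilities have in common.

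\subsection{Our setting}

There are $m$ facilities and a budget of $1$. Each facility has a public \emph{cost} and a public \emph{value}, and $R$ denotes the ratio between the largest and the smallest value. Each agent has a private position in $[0,1]$ and privately approves a nonempty set of facilities. An approved facility that is built gives her its value, multiplied by one minus its distance from her, and she adds up these amounts. The case of \emph{unit values} ($R=1$) is the budgeted problem posed by \citet{DFV23}, with their sum utilities. We place no restriction on the size or the cost of an approval set.

We look for strategyproof mechanisms with a good approximation of the optimal social welfare, and distinguish three kinds.
\begin{itemize}
\item \emph{Deterministic} mechanisms.
\item \emph{Count-based} mechanisms, which may be randomized, but use the approval sets only through the number of agents that approve each facility. Welfare maximization and the usual greedy rules of participatory budgeting use only this information.
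\item General \emph{randomized} mechanisms.
\end{itemize}
Randomized mechanisms must be strategyproof in expectation and must respect the budget with probability $1$. Table~\ref{tab:results} summarizes our bounds.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c}
 & Unit values & Arbitrary values\\ \hline
Deterministic & $\Omega(\sqrt m)$ & $\Omega(\sqrt m)$\\ \hline
Count-based & $\Theta(\log m)$ & $\Theta(m)$\\ \hline
Randomized & $O(\log\log m)$ & $O(\log\log m+\log\log\log R)$
\end{tabular}
\caption{Approximation ratios of strategyproof mechanisms. The upper bounds hold when both positions and approval sets are private. The lower bounds hold even when all agents are at one known position. The $\Omega(m)$ bound uses instances with $R\le 8^m$, for which the last row gives $O(\log\log m)$.}
\label{tab:results}
\end{table}

\subsection{Discussion of our results}

We begin with the limits of the techniques that suffice for equal costs. Even with unit values, deterministic strategyproof mechanisms have ratio $\Omega(\sqrt m)$ (Theorem~\ref{thm:det}). For count-based mechanisms, we prove that the best ratio is $\Theta(\log m)$ with unit values and $\Theta(m)$ with arbitrary values (Theorems~\ref{thm:count-upper} and~\ref{thm:count-lower}). The reason is that a count-based mechanism cannot withdraw money from cheap facilities when an expensive one becomes popular, since the new supporters might be the very agents who benefit from the cheap ones.

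Our main result is the \emph{Slot mechanism}, which is strategyproof in expectation, runs in polynomial time, and has ratio $O(\log\log m+\log\log\log R)$ for arbitrary costs (Theorem~\ref{thm:main}). The ratio does not depend on the number of agents. It is $O(\log\log m)$ for unit values, and more generally whenever the values can be written with polynomially many bits in $m$. The mechanism builds everything at the midpoint, so it also applies to approval-based participatory budgeting, where a voter's utility is the number (or the total value) of the funded projects that she approves. To our knowledge, no sublogarithmic guarantee was known for either problem with unit values and unrestricted approval sets. The constant in our bound is large, so the improvement is asymptotic.

The main ingredient is the \emph{Outsider rule} for choosing one facility among several of different values. It starts from the rule that picks a facility with probability proportional to a high power of its welfare. It then gives each facility $j$ its own normalizing constant, in which the less valuable facilities are credited only with the supporters who do \emph{not} approve $j$. An agent's approval of a minor facility thus never harms a major one that she approves. The difficulty is that facilities of the same value now have different normalizing constants, which an agent could exploit by steering probability among them. We prove that this effect can be cancelled exactly once distinct values differ by a factor of order $\log m+\log\log R$ (Theorem~\ref{thm:outsider}). Enforcing this separation is the only step that loses more than a constant factor.

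\subsection{Related Work}

We refer to \citet{CFLLW21} for a survey of truthful facility location. The closest work is that of \citet{DFV23}, in which all facilities have the same cost. We borrow their idea of building at the midpoint, which removes the incentive to misreport positions at the price of a factor of $2$. \citet{KV25} choose one facility and one location from a set of candidate locations. \citet{LWZ20} consider a budget, but one that is used to pay strategic facilities.

Participatory budgeting is surveyed by \citet{AS21}. The number and the total cost of the approved funded projects are the two standard measures of a voter's satisfaction \citep{TF19,BFLMP23}. \citet{GKSA19} prove that Knapsack Voting is strategyproof and maximizes welfare when projects are divisible, ballots spend exactly the budget, and utility is the overlap in money between the ballot and the outcome. In that model every approved unit of money is worth the same to a voter, so the conflict between the pool and the playgrounds does not arise. \citet{MSRE22} study the manipulability of standard rules for indivisible projects, and \citet{ALV26} study approximate strategyproofness for dividing a budget.

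Strategyproof knapsack problems without money have been studied mainly when every item belongs to one agent \citep{CGL11,FJ17,CKK24}; see also \citet{CKKM26} for other constraints. Our facilities are instead public goods, and an agent benefits from them whether or not she reports approving them. Public values with private approvals were used for assignment problems by \citet{DG10}. Like them, we follow \citet{LS11} in designing a truthful fractional solution and then rounding a scaled copy of it with exact marginals.

Choosing an outcome with probability proportional to a power of its welfare is the Power mechanism of \citet{FTZ15}, who make it truthful through verification. It is a relative of the exponential mechanism \citep{MT07}, which is approximately truthful. We obtain exact truthfulness without verification or payments. Computing a candidate's share while ignoring some reports of the interested parties is an idea from impartial division and selection \citep{CMT08,AFPT11}. The summation in our lower bound for count-based mechanisms resembles the classical one for one-way trading \citep{EFKT01}.

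\section{Preliminaries}\label{sec:prelims}

There is a set $N$ of $n$ \emph{agents} and a set $F=\{1,\dots,m\}$ of $m\ge2$ \emph{facilities}. Facility $j$ has a public cost $c_j\in(0,1]$ and a public value $v_j>0$. We write $v_{\min}$ and $v_{\max}$ for the extreme values, and $R=v_{\max}/v_{\min}$. Agent $i$ has a position $x_i\in[0,1]$ and a nonempty \emph{approval set} $A_i\subseteq F$. Let $N_j=\{i:j\in A_i\}$ be the set of \emph{supporters} of $j$, and let $n_j=|N_j|$ be its \emph{count}.

A set $S\subseteq F$ is \emph{feasible} if $c(S)=\sum_{j\in S}c_j\le1$. An \emph{outcome} consists of a feasible set $S$ and locations $\ybf=(y_j)_{j\in S}$ in $[0,1]$. The utility of agent $i$ is
\[
u_i(S,\ybf)=\sum_{j\in S\cap A_i}v_j\,\bigl(1-|x_i-y_j|\bigr).
\]
The \emph{social welfare} is the sum of the utilities, and $W^*$ denotes its maximum over all outcomes.

A \emph{mechanism} receives a position and a nonempty approval set from every agent, and returns a distribution over outcomes. It is \emph{strategyproof} (in expectation) if no agent can increase her expected utility by misreporting, whatever the others report. Its \emph{approximation ratio} is the supremum, over all instances, of $W^*$ divided by its expected welfare. It is \emph{count-based} if, for fixed agents, positions, costs and values, its distribution depends on the approval sets only through $(n_1,\dots,n_m)$. Logarithms are in base $2$, and in asymptotic bounds they are taken to be at least $1$.

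It is convenient to compare mechanisms with the optimum of the problem without locations,
\[
V^*=\max_{S:\,c(S)\le1}\ \sum_{j\in S}v_jn_j .
\]
Clearly $W^*\le V^*$. Since approval sets are nonempty, some facility has at least $n/m$ supporters, and so
\begin{equation}\label{eq:floor}
V^*\ge n\,v_{\min}/m .
\end{equation}

All of our mechanisms ignore the positions and build at $1/2$. If such a mechanism builds facility $j$ with probability $q_j$, then the expected utility of agent $i$ is
\begin{equation}\label{eq:middle}
\Bigl(1-\bigl|x_i-\tfrac12\bigr|\Bigr)\sum_{j\in A_i}v_jq_j .
\end{equation}
Hence the mechanism is strategyproof if reporting $A_i$ always maximizes $\sum_{j\in A_i}v_jq_j$, and its expected welfare is at least $\frac12\sum_jv_jn_jq_j$. When all agents and facilities are at $1/2$, the model is approval-based participatory budgeting. Our lower bounds place all agents at $1/2$, so they apply to that problem as well.

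\section{Deterministic and count-based mechanisms}\label{sec:limits}

With equal costs and unit values, a deterministic count-based mechanism achieves ratio $2$ \citep{DFV23}. We first show that neither determinism nor the restriction to counts is compatible with a constant ratio once costs differ.

\begin{theorem}\label{thm:det}
Every deterministic strategyproof mechanism has approximation ratio at least $\lfloor\sqrt{m-1}\rfloor$, even with unit values and known positions.
\end{theorem}

\begin{proof}
Let $h=\lfloor\sqrt{m-1}\rfloor$. Facility $1$ costs $1$, and each of the other $m-1$ facilities costs $1/(m-1)$. All agents are at $1/2$. There are $h$ agents who approve only facility $1$, and one agent $i$ who approves all the other facilities.

If $i$ gets utility $0$, then the welfare is at most $h$, while $W^*\ge m-1\ge h^2$. Otherwise, she gets positive utility from some facility $j\ne1$. Consider the instance in which she approves only $j$. She must get positive utility there too, since she could report her previous set. Hence $j$ is built and facility $1$ is not. The welfare is then at most $1$, while $W^*\ge h$.
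\end{proof}

Randomization helps, as the following simple mechanism for unit values shows.

\begin{tcolorbox}[title=Random-Scale mechanism]
\begin{enumerate}
\item Choose $\ell\in\{0,\dots,\lceil\log m\rceil\}$ uniformly at random.
\item Among the facilities of cost at most $2^{-\ell}$, take the $2^\ell$ with the highest counts (all of them if there are fewer), breaking ties by index. Build them at $1/2$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:count-upper}
There are count-based strategyproof mechanisms with approximation ratio at most $4(\lceil\log m\rceil+1)$ for unit values, and at most $2m$ for arbitrary values.
\end{theorem}

\begin{proof}
For unit values, use Random-Scale and fix $\ell$. Raising the count of one facility either leaves the chosen set unchanged or swaps that facility in for another one. Thus, an agent never loses by adding an approved facility to her report or by deleting an unapproved one, which gives strategyproofness.

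Let $H=\lceil\log m\rceil$. Split a set attaining $V^*$ into the parts with costs in $(2^{-\ell-1},2^{-\ell}]$ for $\ell<H$, and the part with costs at most $2^{-H}$. Part $\ell$ has at most $2^{\ell+1}$ facilities, so the set chosen for $\ell$ has at least half of its total count. The ratio follows from \eqref{eq:middle}.

For arbitrary values, build one uniformly random facility at $1/2$.
\end{proof}

Both bounds are tight up to constant factors.

\begin{theorem}\label{thm:count-lower}
Even with known positions, every count-based strategyproof mechanism has approximation ratio
\begin{enumerate}
\item[(a)] at least $\frac3{13}\lfloor(\log m-1)/2\rfloor$ for unit values and $m\ge8$;
\item[(b)] at least $\frac3{13}(m-1)$ for arbitrary values, even if all costs are $1$ and $R\le8^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=\lfloor(\log m-1)/2\rfloor$ in case (a), and $T=m-1$ in case (b). There are $4^T$ ordinary agents and one special agent, all at $1/2$. There are groups of facilities $G_1,\dots,G_T$, where $G_t$ has total cost $1$ and total value $k_t=2^{T-t}$. There are also filler facilities of cost $1$, which keep the approval sets nonempty.
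\begin{itemize}
\item In case (a), $G_t$ consists of $k_t$ facilities of cost $1/k_t$. Every ordinary agent approves a filler of her own. This uses at most $2\cdot4^T\le m$ facilities, and the remaining ones are fillers that nobody approves.
\item In case (b), $G_t$ is one facility of value $k_t$. All ordinary agents approve a single filler of value $4^{-T}$.
\end{itemize}
In both cases, $v_j=k_tc_j$ for $j\in G_t$, and the fillers contribute at most $1$ to the welfare.

We consider count vectors in which every facility of $G=\bigcup_tG_t$ has a count in $\{1,\dots,4^T\}$. Such a vector can be realized with the special agent reporting any nonempty $B\subseteq G$, with the ordinary agents supplying the remaining approvals. Let $P(B)$ be the expected utility of an agent at $1/2$ with approval set $B$. It depends only on $B$ and on the counts, and it is additive in $B$. The budget constraint gives
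\begin{equation}\label{eq:budget}
\sum_{t=1}^TP(G_t)/k_t\le1 .
\end{equation}
Let $k\in G$, and let $B\subseteq G\setminus\{k\}$ be nonempty. Raising the count of $k$ by one can be realized by the special agent changing her report from $B$ to $B\cup\{k\}$. Strategyproofness for these two approval sets implies that
\begin{equation}\label{eq:mono}
\text{$P(B)$ does not increase, and $P(B\cup\{k\})$ does not decrease.}
\end{equation}

Start with all counts in $G$ equal to $1$. In stage $t=1,\dots,T$, raise the counts in $G_t$ to $4^t$, one unit at a time. Let $P^t$ denote $P$ at the end of stage $t$, and let $f_t=P^t(G_t)/k_t$.

By the second part of \eqref{eq:mono}, $P(G_s\cup\dots\cup G_T)$ does not decrease after stage $s$. Hence $k_sf_s\le\sum_{t\ge s}P^T(G_t)$. Together with \eqref{eq:budget}, this yields
\[
\sum_{s=1}^Tf_s\le\sum_{t=1}^T\frac{P^T(G_t)}{k_t}\sum_{s\le t}2^{s-t}\le2 .
\]
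By the first part of \eqref{eq:mono}, $P^t(G_s)\le k_sf_s$ for $s\le t$. So the expected welfare at the end of stage $t$ is at most
\[
\sum_{s\le t}4^sk_sf_s+\sum_{s>t}k_s+1=\sum_{s\le t}2^{T+s}f_s+2^{T-t},
\]
while building $G_t$ gives $2^{T+t}$. If the ratio is $\rho$, then $1/\rho\le\sum_{s\le t}2^{s-t}f_s+4^{-t}$. Summing over $t$, we obtain $T/\rho\le2\sum_sf_s+1/3\le13/3$.
\end{proof}

\section{Choosing one facility when values are separated}\label{sec:single}

We now develop the rule at the core of our main result. In this section there are no costs or positions. We are given a set $J$ of at most $m$ facilities with public values $a_j>0$, and we want to spread about one unit of probability over them. An agent with approval set $A\subseteq J$, which here may be empty, evaluates a vector $p$ by $\sum_{j\in A}a_jp_j$.

The rule has an integer parameter $r$ and two real parameters $\lambda>0$ and $\Lambda\ge1$. Throughout the section, we assume the following.
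\begin{itemize}
\item[(A1)] $2^r\ge m+1$ and $r\log(2\Lambda)\le2^{r-1}$. In particular, $r\ge2$.
\item[(A2)] $n\,a_j\le\Lambda\lambda$ for every $j\in J$.
\item[(A3)] If $a_k<a_j$, then $a_k\le a_j/(16r)$.
\end{itemize}

It is natural to give facility $j$ the weight $w_j=(a_jn_j)^r$ and to divide by the total weight. The resulting welfare is good, but an agent who approves facilities of different values may gain by hiding the less valuable ones. We make two changes. First, the denominator of $j$ ignores the approvals that the supporters of $j$ give to less valuable facilities. Second, we multiply by a very slowly increasing function of the denominator. This gives a small reward for every approval, which will offset the differences between the denominators.

Let $\delta=2^{-r}$. Let $\psi:[1,\infty)\to[0,\infty)$ satisfy $\psi(2^t)=t$ for all integers $t\ge0$ and be linear between consecutive powers of two. On the interval $\mathcal D=[\lambda^r,(2\Lambda\lambda)^r]$, define
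\[
g(z)=\frac12+\delta\,\psi\Bigl(\frac z{\lambda^r}\Bigr)\qquad\text{and}\qquad\varphi(z)=\frac{g(z)}z .
\]

\begin{tcolorbox}[title=Outsider rule]
\begin{enumerate}
\item For every $j\in J$, let $w_j=(a_jn_j)^r$.
\item For every $j\in J$, let
\[
Z_j=\lambda^r+\sum_{k\in J:\,a_k\ge a_j}w_k+\sum_{k\in J:\,a_k<a_j}\bigl(a_k\,|N_k\setminus N_j|\bigr)^r .
\]
\item Return $p_j=w_j\,\varphi(Z_j)$ for every $j\in J$.
\end{enumerate}
\end{tcolorbox}

We write $Z=\lambda^r+\sum_{k\in J}w_k$ for the unmodified total. By (A1) and (A2),
\[
\lambda^r\le Z_j\le Z\le(m+1)(\Lambda\lambda)^r\le(2\Lambda\lambda)^r,
\]
so all of these numbers lie in $\mathcal D$. We first record what we need about $\varphi$.

\begin{lemma}\label{lem:phi}
On $\mathcal D$, the function $g$ is increasing with $1/2\le g\le1$, and $\varphi$ is continuous and nonincreasing. Except at finitely many points, $-\varphi'(z)\le(1-\delta)\,g(z)/z^2$.
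\end{lemma}

\begin{proof}
By the concavity of the logarithm, $\psi(x)\le\log x$. Hence $g\le\frac12+\delta r\log(2\Lambda)\le1$ by (A1). Between consecutive powers of two, we have $1\le x\psi'(x)\le2$. Thus, wherever $g$ is differentiable,
\[
\delta g(z)\le\delta\le zg'(z)\le2\delta\le\tfrac12\le g(z).
\]
The claims follow from $-\varphi'(z)=\bigl(g(z)-zg'(z)\bigr)/z^2$.
\end{proof}

The next lemma is where the separation of the values matters most. The ignored approvals change the denominator only slightly, and the change is especially small when the less valuable facilities have little weight.

\begin{lemma}\label{lem:deficit}
For $j\in J$, let $L_j=\sum_{k:\,a_k<a_j}w_k$. Then
\[
0\le Z-Z_j\le\tfrac18\,L_j^{1-1/r}Z^{1/r}\le\tfrac18\,Z .
\]
\end{lemma}

\begin{proof}
Consider the vectors $\alpha=(a_kn_k)_k$ and $\beta=(a_k|N_k\setminus N_j|)_k$, indexed by the facilities $k$ with $a_k<a_j$. By (A3) and $w_j\le Z$,
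\[
0\le\alpha_k-\beta_k\le a_kn_j\le\frac{a_jn_j}{16r}\le\frac{Z^{1/r}}{16r}.
\]
There are at most $2^r$ coordinates, so $\|\alpha-\beta\|_r\le Z^{1/r}/(8r)$. By the convexity of $x\mapsto x^r$ and the triangle inequality,
\[
Z-Z_j=\|\alpha\|_r^r-\|\beta\|_r^r\le r\,\|\alpha\|_r^{r-1}\,\|\alpha-\beta\|_r\le\tfrac18\,L_j^{1-1/r}Z^{1/r}.
\]
The last inequality of the lemma holds because $L_j\le Z$.
\end{proof}

We can now bound the total mass and the welfare of the rule.

\begin{lemma}\label{lem:welfare}
Let $D=\max_{j\in J}a_jn_j$, with $D=0$ if $J$ is empty. The Outsider rule satisfies $0\le p_j\le1$ for all $j$, and
\[
\sum_{j\in J}p_j\le\frac87,\qquad\sum_{j\in J}a_jn_jp_j\ge\frac{D-2\lambda}4 .
\]
\end{lemma}

\begin{proof}
We have $p_j\le w_j/Z_j\le1$. By Lemma~\ref{lem:deficit}, $\sum_jw_j/Z_j\le\frac87\sum_jw_j/Z\le\frac87$.

For the welfare, consider the numbers $\lambda$ and $a_jn_j$ for $j\in J$. There are at most $2^r$ of them, and their $r$-th powers sum to $Z$. By the power mean inequality, their $(r+1)$-th powers sum to at least $Z\,(Z/2^r)^{1/r}\ge ZD/2$. Since $\lambda^{r+1}\le\lambda Z$, we get
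\[
\sum_{j\in J}a_jn_jw_j\ge Z\,(D/2-\lambda).
\]
The claim follows because $\varphi(Z_j)\ge\varphi(Z)\ge1/(2Z)$.
\end{proof}

We are ready to show that the rule is truthful.

\begin{theorem}\label{thm:outsider}
Assume (A1)--(A3). Fix an agent $i$, a set $A\subseteq J$, and the reports of the other agents. Under the Outsider rule, the quantity $U=\sum_{j\in A}a_jp_j$ is maximized when $i$ reports $A$.
\end{theorem}

\begin{proof}
Let $B\subseteq J$ be any report. We transform $B$ into $A$ in two phases. First, we add the facilities of $A\setminus B$ one by one, in nonincreasing order of value. Then, we delete the facilities of $B\setminus A$ one by one. We show that no step decreases $U$.

In the second phase, deleting a facility $k\notin A$ changes neither $N_j$ nor $w_j$ for $j\in A$, and it cannot increase $Z_j$. Since $\varphi$ is nonincreasing, $U$ does not decrease.

Now consider a step of the first phase, in which $k\in A$ is added. All symbols below refer to the profile before this step. Let $\Delta>0$ be the resulting increase in $w_k$. The step affects the facilities $j\in A$ as follows.
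\begin{itemize}
\item If $a_j>a_k$, then $i\in N_j$ by the order of the additions. So $N_k\setminus N_j$ does not change, and neither does $p_j$.
\item If $a_j\le a_k$ and $j\ne k$, then $w_j$ does not change, and $Z_j$ increases by exactly $\Delta$.
\item If $j=k$, then $Z_k$ increases by at most $\Delta$, since the last sum in its definition can only decrease.
\end{itemize}
As $\varphi$ is nonincreasing, the change in $U$ is at least $\Phi(\Delta)-\Phi(0)$, where
\[
\Phi(t)=a_k\,t\,\varphi(Z_k+t)+\sum_{j\in A:\,a_j\le a_k}a_jw_j\,\varphi(Z_j+t),\qquad t\in[0,\Delta].
\]
All arguments of $\varphi$ lie in $\mathcal D$, because $Z+\Delta$ is the unmodified total after the step. The function $\Phi$ is continuous and piecewise smooth, so it suffices to prove that $\Phi'(t)\ge0$ at all but finitely many points.

Fix $t$ such that $\varphi$ is differentiable at all the arguments above, and set
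\[
z=Z+t,\qquad\eta=L_k/z,\qquad\mu=\max\{\eta,\delta\}\le1 .
\]
Since $Z_j+t\le z$ for every $j$, Lemma~\ref{lem:phi} gives
\begin{equation}\label{eq:slope}
\varphi(Z_k+t)\ge\varphi(z)\qquad\text{and}\qquad-\varphi'(Z_j+t)\le(1-\delta)\,\varphi(z)\,\frac z{(Z_j+t)^2}.
\end{equation}
We write $\Phi'(t)=a_k\varphi(Z_k+t)-X-Y$, where
\begin{align*}
X&=-a_k\Bigl(t\,\varphi'(Z_k+t)+\sum_{j\in A:\,a_j=a_k}w_j\,\varphi'(Z_j+t)\Bigr),\\
Y&=-\sum_{j\in A:\,a_j<a_k}a_jw_j\,\varphi'(Z_j+t).
\end{align*}
These are the marginal losses on the facilities of the same value as $k$ and on the less valuable facilities, respectively.

To bound $X$, let $a_j=a_k$, so that $L_j=L_k$. Since $\mu\ge2^{-r}$, we have $\mu^{-1/r}\le2$. Lemma~\ref{lem:deficit} then yields
\[
z-(Z_j+t)=Z-Z_j\le\tfrac18\,\eta^{1-1/r}z\le\tfrac18\,\mu^{1-1/r}z\le\tfrac14\,\mu z .
\]
Hence $(Z_j+t)^2\ge(1-\mu/2)\,z^2$. Moreover, $t+\sum_{j:\,a_j=a_k}w_j\le z-L_k=(1-\eta)z$. Using \eqref{eq:slope}, we obtain
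\[
X\le a_k\varphi(z)\,\frac{(1-\delta)(1-\eta)}{1-\mu/2}\le a_k\varphi(z)\,\frac{1-\mu}{1-\mu/2}\le a_k\varphi(z)\Bigl(1-\frac\mu2\Bigr).
\]

To bound $Y$, let $a_j<a_k$. Then $a_j\le a_k/16$ by (A3), and $Z_j+t\ge\frac78z$ by Lemma~\ref{lem:deficit}. These facilities have total weight at most $\eta z$, so \eqref{eq:slope} gives
\[
Y\le a_k\varphi(z)\cdot\frac1{16}\cdot\frac{64}{49}\cdot\eta\le a_k\varphi(z)\,\frac\mu2 .
\]
Altogether, $X+Y\le a_k\varphi(z)\le a_k\varphi(Z_k+t)$, and thus $\Phi'(t)\ge0$.
\end{proof}

\section{Extension to arbitrary costs and values}\label{sec:budget}

We return to the full problem. We cut the budget into $m$ equal \emph{slots}, cut every facility into pieces of the size of a slot, and run the Outsider rule in each slot. This produces a fractional solution. To preserve the incentives, we must turn it into a lottery over feasible sets with exactly the prescribed marginals. We include a proof of the standard rounding fact that we need.

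\begin{lemma}\label{lem:round}
Let $q\in[0,1]^m$ satisfy $\max_jq_j+2\sum_jc_jq_j\le1$. Then one can compute in polynomial time a lottery over at most $m+1$ feasible sets that contains each facility $j$ with probability exactly $q_j$.
\end{lemma}

\begin{proof}
Start with the lottery that always returns the empty set, and process the facilities in nonincreasing order of cost. When processing $j$, call a set $S$ in the current lottery \emph{blocked} if $c(S)+c_j>1$. A blocked set is nonempty, so $c(S)\ge c_j$, and hence $c(S)>1/2$. The expected cost of the current lottery is at most $\sum_kc_kq_k$. So the blocked sets have total probability at most $2\sum_kc_kq_k\le1-q_j$. Add $j$ to unblocked sets of total probability exactly $q_j$, which requires splitting at most one set into two copies.
\end{proof}

The parameters of the mechanism depend only on public information. Let
\[
\lambda=\frac{n\,v_{\min}}{64m^2}\qquad\text{and}\qquad\Lambda=64m^2R .
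\]
Let $r$ be the smallest integer that satisfies (A1), and let $s=\lceil\log(16r)\rceil$. Since $r\le2^{r/2-1}$ for $r\ge8$, we have
\begin{equation}\label{eq:r}
r\le\max\bigl\{8,\ \lceil\log(m+1)\rceil,\ \lceil2\log\log(2\Lambda)\rceil\bigr\}=O(\log m+\log\log R).
\end{equation}

\begin{tcolorbox}[title=Slot mechanism]
\begin{enumerate}
\item For every facility $j$, let $k_j=\lceil mc_j\rceil$, and let $a_j$ be the largest integer power of two that is at most $v_j/k_j$ (the exponent may be negative).
\item Independently assign every facility $j$ to a uniformly random set of $k_j$ out of the $m$ slots.
\item Choose $\sigma\in\{0,\dots,s-1\}$ uniformly at random. For every slot $b$, let $J_b$ consist of the facilities $j$ assigned to $b$ that satisfy $\log a_j\equiv\sigma\pmod s$.
\item For every slot $b$, run the Outsider rule on $J_b$, with values $a_j$ and the reported approval sets restricted to $J_b$. Call the result $p^b$, and set $p^b_j=0$ for $j\notin J_b$.
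\item Let $q_j=\frac{a_j}{4v_j}\sum_bp^b_j$. Draw a set from the lottery of Lemma~\ref{lem:round} for $q$, and build its facilities at $1/2$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:defined}
For all reports and all random choices in Steps 2 and 3, every slot satisfies (A1)--(A3), and $q$ satisfies the hypothesis of Lemma~\ref{lem:round}.
\end{lemma}

\begin{proof}
Condition (A1) holds by the choice of $r$. Condition (A2) holds because $na_j\le nv_{\max}=\Lambda\lambda$. Condition (A3) holds because distinct values in $J_b$ differ by a factor of at least $2^s\ge16r$.

Since $a_j\le v_j/k_j$, we have $q_j\le\frac1{4k_j}\sum_bp_j^b$. Facility $j$ appears in at most $k_j$ slots, so $q_j\le1/4$ by Lemma~\ref{lem:welfare}. Using $c_j\le k_j/m$ and the same lemma,
\[
\sum_jc_jq_j\le\frac1{4m}\sum_b\sum_jp_j^b\le\frac27 .
\]
Finally, $\frac14+\frac47<1$.
\end{proof}

Next, we show that the random assignment preserves a constant fraction of the optimum.

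\begin{lemma}\label{lem:slots}
Let $D_b$ be the maximum of $a_jn_j$ over the facilities assigned to slot $b$ in Step 2, with $D_b=0$ if there are none. Then $\E[D_b]\ge V^*/(16m)$.
\end{lemma}

\begin{proof}
Let $O$ be a feasible set that attains $V^*$. Then $\sum_{j\in O}k_j\le m\,c(O)+|O|\le2m$. For the analysis, mark every facility of $O$ that is assigned to $b$ independently with probability $1/4$. The facilities $j\in O$ are then marked independently with probabilities $\theta_j=k_j/(4m)$, which sum to at most $1/2$. So $j$ is the only marked facility with probability at least $\theta_j/2$. These events are disjoint, and $a_j\ge v_j/(2k_j)$. Therefore
\[
\E[D_b]\ge\sum_{j\in O}\frac{k_j}{8m}\cdot\frac{v_j}{2k_j}\cdot n_j=\frac{V^*}{16m}.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Suppose that costs and values are public, and that positions and nonempty approval sets are private. The Slot mechanism always builds a feasible set, is strategyproof in expectation, and runs in polynomial time on rational inputs. Its approximation ratio is at most
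\[
1024\,\lceil\log(16r)\rceil=O(\log\log m+\log\log\log R).
\]
In particular, the ratio is $O(\log\log m)$ for unit values.
\end{theorem}

\begin{proof}
Feasibility follows from Lemmas~\ref{lem:round} and~\ref{lem:defined}. For the running time, note that $r$ is logarithmic in the input size by \eqref{eq:r}, and that $\psi$ is piecewise linear. So all computed numbers are rationals of polynomial length.

For strategyproofness, fix the random choices in Steps 2 and 3, which do not depend on the reports. For an agent with true approval set $A_i$, we have
\[
\sum_{j\in A_i}v_jq_j=\frac14\sum_b\ \sum_{j\in A_i\cap J_b}a_jp_j^b .
\]
By Theorem~\ref{thm:outsider}, reporting $A_i$ maximizes every inner sum. By \eqref{eq:middle}, it maximizes her expected utility.

For the ratio, fix the assignment of Step 2 and a slot $b$. If some facility is assigned to $b$, then one that attains $D_b$ belongs to $J_b$ with probability $1/s$. The sum $\sum_ja_jn_jp_j^b$ is always nonnegative, so Lemma~\ref{lem:welfare} gives, in all cases,
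\[
\E_\sigma\Bigl[\sum_ja_jn_jp_j^b\Bigr]\ge\frac{D_b-2\lambda}{4s}.
\]
By \eqref{eq:floor}, we have $2\lambda\le V^*/(32m)$. Together with Lemma~\ref{lem:slots}, this implies that $\E[D_b-2\lambda]\ge V^*/(32m)$. Summing over the $m$ slots, we obtain
\[
\E\Bigl[\sum_jv_jn_jq_j\Bigr]=\frac14\sum_b\E\Bigl[\sum_ja_jn_jp_j^b\Bigr]\ge\frac{V^*}{512\,s}.
\]
By \eqref{eq:middle}, the expected welfare is at least $V^*/(1024s)\ge W^*/(1024s)$. The asymptotic form of the bound follows from \eqref{eq:r}.
\end{proof}

For participatory budgeting, there is no loss from the locations, and the same proof gives ratio $512s$. The assumption that approval sets are nonempty entered the proof only through \eqref{eq:floor}. If empty sets are allowed, then $V^*$ is either $0$ or at least $v_{\min}$. We can then take $\lambda=v_{\min}/(64m)$ and $\Lambda=64mnR$, and the asymptotic bound of Theorem~\ref{thm:main} holds with $nR$ in place of $R$.

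\section{Conclusion and open problems}\label{sec:conclusion}

We have shown that arbitrary costs can be handled truthfully with a doubly logarithmic loss, and that this is impossible with approval counts alone. The main open question is whether a constant ratio can be achieved for unrestricted approval sets. We have no superconstant lower bound for general randomized mechanisms. In our construction, the exponent $r$ must be of order $\log m$ for one good facility to stand out among many mediocre ones, and the separation in (A3) must be of order $r$ for the denominators to stay close. We expect that a constant ratio would need a different way of choosing among facilities of equal value. It would also be interesting to remove the dependence on $R$.

Our guarantee is strategyproofness in expectation. We do not know whether a sublogarithmic ratio for unit values is possible under universal strategyproofness or group-strategyproofness, and the best deterministic ratio is open as well. Finally, the Slot mechanism leaves most of the budget unspent and makes no use of the positions. Spending the remainder, or moving facilities towards their supporters, without disturbing the incentives would bring it closer to practical use.

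\end{document}
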